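# Beyond the Merge Time: Sharp Time-Resolved Excess Risk of Flow Matching on Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Mei et al. showed that the excess risk of flow matching on a $K$-component isotropic Gaussian mixture in $\mathbb R^d$ has scale $K\mathcal A_v(t)/N$, where $\mathcal A_v(t)$ is the Bayes risk at time $t$ and $N$ is the sample size. Their theorem needs true labels and components that are still separated at time $t$, and its lower bound covers only a residual subproblem. We remove these three restrictions. For labelled samples with balanced weights, we determine the minimax excess risk up to universal constants, at every time and with no separation. It exceeds the parametric scale by the factor $\sqrt{\min\{d,\log K\}}$. For unlabelled samples with arbitrary means and weights, we determine it up to a factor that is polynomial in $\log(N/Kd)$ and $\log\log K$. In particular, no estimator attains $O(K\mathcal A_v(t)/N)$ uniformly over Gaussian mixtures, even with labels.

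## 1 Introduction

At each interpolation time, the loss of a flow-matching model is a Bayes-risk floor plus an excess that more data can reduce. Mei et al. [1] call the floor the *velocity ambiguity profile*, $\mathcal A_v(t)$. Their Gaussian-mixture theorem [1, Theorem 5] ties the excess to the floor. As long as the noisy components do not overlap, a label-oracle estimator has excess risk $O(K\mathcal A_v(t)/N)$ plus two remainders, one of which does not decrease with $N$.

Every flow path eventually merges its components, and real training data carry no labels. We therefore ask: *what is the best possible excess risk at an arbitrary time, for an arbitrary mixture?*

**The cost of merging.** Overlap changes the answer. With many components in high dimension, the posterior can pass from identifying the component to being diffuse within a window of log signal-to-noise ratio of width $d_\star^{-1/2}$, where
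$$d_\star=\min\{d,\log K\}.$$
A fixed share of the total estimation error then falls inside this window, so the time-resolved risk rises by a factor $\sqrt{d_\star}$. We prove that this rise is unavoidable, and we prove upper bounds of the same order.

**Main results.** Let $\sigma^2$ be the component variance, and put
$$\sigma_t^2=(1-t)^2\sigma^2+t^2,\qquad \rho_t=\frac{(1-t)\sigma}{\sigma_t},\qquad \kappa_t=\frac{t^2}{(1-t)^2\sigma_t^2}.$$
With labels, balanced weights and $N\gtrsim K(d+\log K)$, the minimax excess risk is of order
$$\kappa_t\,\frac KN\,(1+d\rho_t^2)\sqrt{d_\star}.$$
Without labels, over all mixtures and for $N\ge 2Kd$, it is of order
$$\kappa_t\,\frac{Kd}{N}\,\bigl(1+\rho_t^2\sqrt{d_\star}\bigr),$$
up to a factor $\log^3(4d_\star N/Kd)$.

**Contributions.**

1. **An upper bound at every time.** A plug-in estimator obeys a bound with universal constants and no separation remainder. In the separated regime this implies the upper bound of [1].
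2. **A matching full-information lower bound.** It holds for every estimator of the labelled sample, and shows that the factor $\sqrt{d_\star}$ is necessary.
3. **A blind rate with no condition on means or weights.** The gap between its two sides contains no power of $\log K$, so it also identifies the exponent $1/2$.

## 2 Preliminaries

Throughout, $K\ge2$, $d\ge1$, $t\in(0,1)$, and $\sigma>0$ is known. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between occurrences.

### 2.1 Flow Matching and the Ambiguity Profile

Let $a\sim\sum_{k=1}^K\pi_k\mathcal N(\mu_k,\sigma^2I_d)$ and $\varepsilon\sim\mathcal N(0,I_d)$ be independent. Set $x_t=(1-t)a+t\varepsilon$, $u_t=\varepsilon-a$ and $v^*(x_t,t)=\mathbb E[u_t\mid x_t]$. The ambiguity profile and the excess risk of an estimator $\hat v$ are
$$\mathcal A_v(t)=\mathbb E|u_t-v^*(x_t,t)|^2,\qquad R(t;N)=\mathbb E|\hat v(x_t,t)-v^*(x_t,t)|^2.$$
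The second expectation covers the training sample and an independent test point. As in [1], write $\pi_{\min}=\min_k\pi_k$, $\Delta_{\min}=\min_{j\neq k}|\mu_j-\mu_k|$ and $\Delta_{\rm eff}(t)=(1-t)\Delta_{\min}/\sigma_t$.

### 2.2 Reduction to Denoising

Put $\theta_k=(1-t)\mu_k/\sigma_t$ and $G=\sum_k\pi_k\delta_{\theta_k}$. Then $Y=x_t/\sigma_t$ has the form $\theta+Z$, with $\theta\sim G$ and $Z\sim\mathcal N(0,I_d)$ independent. Let $p_G$ be its density, let $\gamma_k(y)$ be the posterior probability of component $k$, and let $m_G=\sum_k\gamma_k\theta_k$. The Gaussian conditioning formulas of [1] read
$$v^*(x,t)=\frac{t-(1-t)\sigma^2}{\sigma_t^2}\,x-\sqrt{\kappa_t}\,m_G(x/\sigma_t) \tag{1}$$
and $\mathcal A_v=\mathcal A_{\rm w}+\mathcal A_{\rm b}$. The within-component and between-component terms are
$$\mathcal A_{\rm w}(t)=\frac{d\sigma^2}{\sigma_t^2},\qquad \mathcal A_{\rm b}(t)=\kappa_t\,\mathbb E|\theta-m_G(Y)|^2.$$

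Through (1), velocity estimators correspond one-to-one to estimators $\hat m$ of $m_G$, and
$$R(t;N)=\kappa_t\,\mathbb E\,\mathrm{Reg}(\hat m,G),\qquad \mathrm{Reg}(\hat m,G)=\int|\hat m-m_G|^2p_G. \tag{2}$$
A training point with label $J_i$ rescales to $(1-t)a_i/\sigma_t=\theta_{J_i}+\rho_tZ_i$, with $Z_i$ standard Gaussian. We will also use
$$\kappa_td\rho_t^2=\frac{t^2}{\sigma_t^2}\mathcal A_{\rm w}(t)=\rho_t^2(1-\rho_t^2)\frac{d}{(1-t)^2}. \tag{3}$$

## 3 Main Theoretical Results

**Information sets.** A *labelled* estimator sees $(a_i,J_i)_{i\le N}$, and a *blind* estimator sees $(a_i)_{i\le N}$. Both may be randomized, and neither sees the label of the test point. A supervised pair $(x_t,u_t)$ is equivalent to $a$ together with independent noise. The labelled model is therefore the label-and-action oracle of [1], to which the lower bound there does not apply.

Let $\mathcal P$ be the class of all $K$-component mixtures above, and let $\mathcal P_{\rm bal}$ be the subclass with $\pi_{\min}\ge1/(2K)$. The means are unrestricted in both classes. We write $R^*_{\rm lab}$ and $R^*_{\rm blind}$ for the minimax value of $R(t;N)$ over a class.

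### 3.1 The Label-Oracle Rate without Separation

The *plug-in estimator* inserts the empirical label frequencies and the per-label sample means into (1). If some label is absent from the sample, it uses $\hat m(y)=y$.

**Theorem 1 (Sharp labelled rate).**

(a) **Upper bound.** *Consider any mixture with $N\pi_{\min}\ge C(d+\log K)$. Put $b=2+\log\frac1{K\pi_{\min}}$ and $\Gamma=\sqrt{b(d_\star+b)}$. At every $t\in(0,1)$, the plug-in estimator satisfies*
$$R(t;N)\le C\,\Gamma\frac KN\frac{t^2}{\sigma_t^2}\mathcal A_{\rm w}(t)+C\min\Bigl\{\frac{\mathcal A_{\rm b}(t)}{N\pi_{\min}},\ \Gamma\frac KN\kappa_t\Bigr\}+C\kappa_te^{-cN\pi_{\min}}. \tag{4}$$
*If $\Delta_{\rm eff}(t)^2\ge32\log(1/\pi_{\min})$, then (4) also holds with $\Gamma=1$.*

(b) **Full-information lower bound.** *For every $t\in(0,1)$ and $N\ge Kd$,*
$$R^*_{\rm lab}(\mathcal P_{\rm bal})\ge c\,\kappa_t\frac KN(1+d\rho_t^2)\sqrt{d_\star}.$$

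(c) **Minimax rate.** *For every $t\in(0,1)$ and $N\ge CK(d+\log K)$, with universal constants,*
$$R^*_{\rm lab}(\mathcal P_{\rm bal})\asymp\kappa_t\frac KN(1+d\rho_t^2)\sqrt{d_\star}.$$

Part (c) follows from (a), (b) and (3), because $b\le3$ on $\mathcal P_{\rm bal}$ and $e^{-cN/K}\le CK/N$. Parts (a) and (b) are proved in Appendices A and B.

The sample-size condition in (a) is the one in [1]. The separation hypothesis of [1], with a large enough constant, gives $\Gamma=1$ and $\kappa_t\le\Delta_{\min}^2/\sigma_t^2$. Thus (4) recovers their upper bound without its $N$-independent remainder. The factor $t^2/\sigma_t^2$ on the within-component term was already computed for separated mixtures in the appendix of [1].

### 3.2 The Blind Rate for Arbitrary Mixtures

**Theorem 2 (No labels, separation or weight condition).** *Let $N\ge2Kd$ and $t\in(0,1)$, and put*
$$\ell_N=\log\frac{4d_\star N}{Kd},\qquad \Psi(t;N)=\kappa_t\frac{Kd}N\bigl(1+\rho_t^2\sqrt{d_\star}\bigr).$$
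*Then*
$$c\,\Psi(t;N)\le R^*_{\rm lab}(\mathcal P)\le R^*_{\rm blind}(\mathcal P)\le C\,\ell_N^3\,\Psi(t;N).$$

In the worst case, labels therefore save at most a factor $C\ell_N^3$. When $N/(Kd)$ is at most a fixed power of $\log K$, this factor is $O((\log\log K)^3)$. The lower bound is proved in Appendix B and the upper bound in Appendix C.

### 3.3 Consequences for Normalization and Sample Size

**Corollary 3.**

(a) *Let $N\ge Kd$ and $t\in(0,1)$. For every labelled estimator, some mixture in $\mathcal P_{\rm bal}$ has*
$$R(t;N)\ge c\,\rho_t^2(1-\rho_t^2)\sqrt{d_\star}\ \frac{K\mathcal A_v(t)}N.$$
*Conversely, if $N\ge CK(d+\log K)$, then on every mixture in $\mathcal P_{\rm bal}$ the plug-in estimator has*
$$R(t;N)\le C\sqrt{d_\star}\,\frac{K\mathcal A_v(t)}N+C\kappa_te^{-cN/K}.$$

(b) *Let $N(\epsilon)$ be the least $N$ with $R^*_{\rm blind}(\mathcal P)\le\epsilon$. There are $c',C',\epsilon_0>0$, depending only on $(t,\sigma)$, such that for $\epsilon\le\epsilon_0$,*
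$$c'\,\frac{Kd\sqrt{d_\star}}\epsilon\le N(\epsilon)\le C'\,\frac{Kd\sqrt{d_\star}}\epsilon\log^3\frac{d_\star}\epsilon.$$

*Proof.* Predicting $u_t$ by $-x_t/(1-t)$ leaves the error $\varepsilon/(1-t)$. Hence $\mathcal A_v(t)\le d/(1-t)^2$ for every data law, and (a) follows from Theorem 1 and (3). For (b), solve the bounds of Theorem 2 for $N$. Sample sizes below $2Kd$ are excluded for small $\epsilon_0$, since the minimax risk is nonincreasing in $N$. ∎

## 4 Related Work

**Mixture scores and empirical Bayes.** By Tweedie's formula, the regret in (2) is the score-matching error of a Gaussian location mixture. Jiang and Zhang [2] bound it by Hellinger distance with logarithmic losses, and Chen and Wu [3] sharpen this for scalar priors with compact support or exponential tails. Saha and Guntuboyina [4] obtain $K/N$ for $K$ atoms, times a power of $\log N$ that grows with $d$. Liu [5] finds sharp rates under tail constraints in fixed dimension. Baliga [6, Appendix D] shows that $K\log(2K)d^{O(1)}$ samples give constant score error for arbitrary means and weights, allowing unequal covariances. For a common isotropic covariance, Corollary 3(b) lowers this count and nearly matches it from below.

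For density estimation, Doss et al. [7] prove the squared Hellinger rate $d/N$ for fixed $K$ and bounded means. Ashtiani et al. [8] prove near-parametric sample bounds in total variation. We know of no earlier result that identifies the factor $\sqrt{\min\{d,\log K\}}$ in the statistical risk.

**Sharp thresholds.** The narrow window in our lower bound comes from classical random coding for the Gaussian channel [9, 10]. Biroli et al. [11] study the corresponding collapse transition in diffusion models, and Xun and Price [12] use its width to prove query lower bounds for sampling. Loyka, Kostina and Gagnon [13] bound the signal-to-noise derivative of the decoding error of any constellation in terms of its dimension. Our upper bounds are in the same spirit.

**Borrowed tools.** We use the I-MMSE formula [14], Gaussian data fission [15], and the Yang–Barron method of bounding information by a covering [16]. We also use the standard device of drawing a second sample from the posterior. The main new ingredients are Lemmas 4 and 6, which pass to score error at the cost of a localization radius rather than its square.

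## 5 Conclusion

The scale $K\mathcal A_v(t)/N$ is valid while the components are separated. Once they may merge, the optimal risk can be larger by a factor $\sqrt{\min\{d,\log K\}}$. This factor is exact for labelled balanced mixtures, and it persists without labels or weight conditions.

**Limitations.** The two sides of Theorem 2 differ by $\ell_N^3$, and we do not know how much of this gap is necessary. The blind estimator comes from a minimax argument, with no claim of computational efficiency. The least favorable mixtures depend on $t$. We do not address the separate nonparametric benchmark of [1].

# Appendix

**Appendix Roadmap.**

- **Labelled upper bound.** Appendix A proves a stability inequality for posterior means and deduces Theorem 1(a).
- **Lower bounds.** Appendix B proves Theorem 1(b) and the lower bound in Theorem 2.
- **Blind upper bound.** Appendix C bounds regret by mutual information and completes Theorem 2.

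We work in the normalization of Section 2.2, write $\rho=\rho_t$, and drop the factor $\kappa_t$. We denote the standard Gaussian density by $\phi$ and the $L^r$ norm by $\|\cdot\|_r$.

We freely use Tweedie's formula $m_G(y)=y+\nabla\log p_G(y)$, Gaussian integration by parts, and $\mathbb Ee^{\chi_n^2/4}=2^{n/2}$. With $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, we have $\mathsf H^2\le\mathrm{KL}\le\chi^2$. Cauchy–Schwarz gives
$$|\mathbb E_Pf-\mathbb E_Qf|^2\le2\mathsf H^2(P,Q)\,(\mathbb E_Pf^2+\mathbb E_Qf^2). \tag{5}$$
Finally, if $G'$ has the atoms of $G$ and weights $\pi_k(1+\eta_k)$, then
$$m_{G'}-m_G=\frac{p_G}{p_{G'}}\sum_k\gamma_k\eta_k(\theta_k-m_G). \tag{6}$$

## A Proof of the Labelled Upper Bound

### A.1 Stability of the Posterior Mean

Let $\Pi(y)$ be an atom of $G$ nearest to $y$, and let $Z,Z'$ be independent standard Gaussian vectors. Define
$$D_b=\max_k\|\Pi(\theta_k+Z+Z')-\theta_k\|_b,$$
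which does not depend on the weights.

An atom at distance $u$ from $\theta_k$ is selected with probability at most $e^{-u^2/16}$. Also, the selected atom lies within $2|Z+Z'|$ of $\theta_k$. The error therefore exceeds $u$ with probability at most
$$\min\{Ke^{-u^2/16},\,2^{d/2}e^{-u^2/32}\}\le e^{d_\star-u^2/32}.$$
Integrating this tail, and separately using $xe^{-x/16}\le32e^{-x/32}$, we get
$$D_b\le C\sqrt{d_\star+b},\qquad D_2^2\le32Ke^{-\Delta_{\rm eff}(t)^2/32}. \tag{7}$$

**Lemma 4 (Stability).** *Let $G'$ be a probability measure with atoms $\theta_k+\xi_k$ and weights $\pi_kw_k$, where $|\xi_k|\le1$ and $|w_k-1|\le1/2$. Put $\beta_k=|\xi_k|+|w_k-1|$ and $\|\beta\|_r^r=\sum_k\pi_k\beta_k^r$. For every $b\ge2$ and $r=2b/(b-1)$,*
$$\mathrm{Reg}(m_{G'},G)\le C\|\beta\|_2^2+C\sqrt b\,D_b\,\|\beta\|_r^2.$$

*Proof.* **Step 1: Change of measure.** Let $J\sim\pi$, $\theta=\theta_J$, $\xi=\xi_J$, $Y=\theta+Z$ and $\bar\theta=\Pi(Y+Z')$. Put
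$$\Lambda=w_Je^{\langle\xi,Z\rangle-|\xi|^2/2},\qquad\lambda=p_{G'}/p_G,$$
so that $\lambda(Y)=\mathbb E[\Lambda\mid Y]$. Under $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[\Lambda\,\cdot\,]$, the variables $J$, $Z-\xi$ and $Z'$ are independent, the last two are standard Gaussian, and $\theta+\xi\sim G'$.

Tweedie's formula gives $m_G-m_{G'}=-\nabla\log\lambda=\lambda\nabla(1/\lambda-1)$. With all functions evaluated at $Y$,
$$\begin{aligned}\mathrm{Reg}(m_{G'},G)&=\mathbb E\langle m_G-\bar\theta,-\nabla\log\lambda\rangle-\mathbb E\bigl[\lambda\langle m_{G'}-\bar\theta,\nabla(1/\lambda-1)\rangle\bigr]\\&=\mathbb E\langle\theta-\bar\theta,-\nabla\log\lambda\rangle-\tilde{\mathbb E}\langle\theta+\xi-\bar\theta,\nabla(1/\lambda-1)\rangle.\end{aligned}$$
The second line follows by conditioning on $(Y,Z')$ under each measure.

**Step 2: Integration by parts.** The vector $Z-Z'\sim\mathcal N(0,2I_d)$ is independent of $(J,Z+Z')$, and this pair determines $\theta-\bar\theta$. Hence, for smooth $f$ with $f$ and $\nabla f$ of at most exponential growth,
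$$\mathbb E\langle\theta-\bar\theta,\nabla f(Y)\rangle=\mathbb E[Ff(Y)],\qquad F=\langle\theta-\bar\theta,Z-Z'\rangle.$$
The same identity holds under $\tilde{\mathbb E}$, with $(\theta+\xi,Z-\xi)$ in place of $(\theta,Z)$. Therefore
$$\begin{aligned}\mathrm{Reg}(m_{G'},G)={}&\mathbb E\bigl[F\{\Lambda-\Lambda/\lambda-\log\lambda\}\bigr]\\&-\mathbb E\bigl[\Lambda(1/\lambda-1)\langle\xi,Z-Z'-\xi\rangle\bigr]+\mathbb E\bigl[\Lambda(1/\lambda-1)\langle\theta-\bar\theta,\xi\rangle\bigr].\end{aligned} \tag{8}$$

**Step 3: Moment bounds.** The function $\Phi(x)=\max\{x,1/x\}-1$ is convex, and $\Phi(x)\le|\log x|e^{|\log x|}$. Thus $\mathbb E[\Phi(\Lambda)^4\mid J]\le C\beta_J^4$. By Jensen's inequality,
$$\|\Phi(\lambda)\|_s\le\|\Phi(\Lambda)\|_s\le C\|\beta\|_s\qquad(2\le s\le4).$$

The expression in braces in (8) equals $(\lambda-1-\log\lambda)+(\Lambda-\lambda)(1-1/\lambda)$. Since $0\le x-1-\log x\le x+1/x-2\le\Phi(x)^2$, its absolute value is at most $2\Phi(\lambda)^2+\Phi(\Lambda)\Phi(\lambda)$. By independence, $\|F\|_b\le C\sqrt b\,D_b$.

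Now apply Hölder's inequality, with $1/b+2/r=1$, to the first and third terms of (8), and Cauchy–Schwarz to the second. The three terms are bounded in turn by $C\sqrt b\,D_b\|\beta\|_r^2$, $C\|\beta\|_2^2$ and $CD_b\|\beta\|_r^2$. ∎

### A.2 Proof of Theorem 1(a)

Let $N_k$ be the label counts, $\hat\pi_k=N_k/N=\pi_k(1+\eta_k)$ the frequencies, and $\hat\theta_k=\theta_k+\xi_k$ the sample means. Given $N_k\ge1$, we have $\xi_k\sim\mathcal N(0,\rho^2I_d/N_k)$. The binomial law gives
$$\mathbb E[N_k^{-2};N_k\ge1]\le6\,\mathbb E\frac1{(N_k+1)(N_k+2)}\le\frac6{(N\pi_k)^2}. \tag{9}$$
Since $N\pi_k\ge1$, we also have
$$\mathbb E\eta_k^2\le\frac1{N\pi_k},\qquad\mathbb E\eta_k^4\le\frac C{(N\pi_k)^2},\qquad\mathbb E[|\xi_k|^4;N_k\ge1]\le\frac{C(d\rho^2)^2}{(N\pi_k)^2}. \tag{10}$$
Let $\mathcal E$ be the event that $|\eta_k|\le1/2$ and $|\xi_k|\le1$ for all $k$.

**Step 1: The good event.** Let $G_1$ have the true atoms and the weights $\hat\pi_k$. On $\mathcal E$ we have $p_G\le2p_{G_1}$, so
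$$\mathrm{Reg}(\hat m,G)\le2\,\mathrm{Reg}(m_{G_1},G)+4\,\mathrm{Reg}(\hat m,G_1).$$
Apply Lemma 4 to each term. For the first, take $\beta_k=|\eta_k|$ and set $v=1$. For the second, take $\beta_k=|\xi_k|$, set $v=d\rho^2$, and use $\hat\pi_k\le2\pi_k$. In both cases, (10) and Jensen's inequality give $\mathbb E[\|\beta\|_2^2;\mathcal E]\le CvK/N$ and
$$\mathbb E[\|\beta\|_r^2;\mathcal E]\le\frac{Cv}N\Bigl(\sum_k\pi_k^{-1/(b-1)}\Bigr)^{(b-1)/b}\le\frac{CvK}N(K\pi_{\min})^{-1/b}.$$

For the value of $b$ in the theorem, $(K\pi_{\min})^{-1/b}\le e$. By (7), each term then contributes at most $C\Gamma vK/N$. Under the separation condition, take $b=2$ instead. Then $D_2^2\le32K\pi_{\min}$, and each term contributes at most $CvK/N$.

The first term has a second bound. On $\mathcal E$, (6) gives $|m_{G_1}-m_G|^2\le4\sum_k\gamma_k\eta_k^2|\theta_k-m_G|^2$. Hence
$$\mathbb E[\mathrm{Reg}(m_{G_1},G);\mathcal E]\le\frac{4\,\mathbb E|\theta-m_G(Y)|^2}{N\pi_{\min}}.$$

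**Step 2: The bad event.** Chernoff bounds give
$$\mathbb P(\mathcal E^c)\le2Ke^{-N\pi_{\min}/12}+K2^{d/2}e^{-N\pi_{\min}/8}.$$
If a label is absent, the regret is $\mathbb E|Y-m_G(Y)|^2\le d$. Otherwise, the fitted posterior probabilities $\hat\gamma_j$ satisfy
$$\sum_j\hat\gamma_j\Bigl(\tfrac12|y-\hat\theta_j|^2+\log\frac{\hat\gamma_j}{\hat\pi_j}\Bigr)=-\log\sum_j\hat\pi_je^{-|y-\hat\theta_j|^2/2}.$$
Relative entropy is nonnegative, so $|\hat m(y)-y|^2\le|y-\hat\theta_k|^2+2\log(1/\hat\pi_k)$ for every $k$. Taking $k$ to be the label of the test point gives
$$\mathrm{Reg}(\hat m,G)\le C\Bigl(d+\log K+\sum_k\pi_k\bigl(|\xi_k|^2+\pi_k/\hat\pi_k\bigr)\Bigr).$$

By (9) and (10), the regret therefore has $L^2$ norm at most $C(d+\log K)$ over the training sample. Cauchy–Schwarz and the sample-size condition give $\mathbb E[\mathrm{Reg}(\hat m,G);\mathcal E^c]\le Ce^{-cN\pi_{\min}}$. Combining the two steps with (2) and (3) proves (4). ∎

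## B Proofs of the Lower Bounds

### B.1 A Mixture That Merges Abruptly

Given points $z_1,\dots,z_K$, let $J$ be uniform on $\{1,\dots,K\}$ and let $Y=\sqrt s\,z_J+Z$. Write
$$Q(s)=\mathbb E\gamma_J(Y)=\mathbb E\sum_k\gamma_k(Y)^2$$
for the mean posterior probability of the true component.

**Lemma 5.** *For each $\eta\in(0,1)$ there is $C_\eta$ with the following property. For all $K\ge2$ and $d\ge1$, there are $z_1,\dots,z_K\in\mathbb R^d$ and $s_0\in(0,1)$ such that*
$$Q(1)\ge1-\eta,\qquad Q(s_0)\le\frac1K+\eta,\qquad s_0\le\eta K,\qquad\log\frac1{s_0}\le\frac{C_\eta}{\sqrt{d_\star}}.$$

*Proof.* Choose $A\ge1$ with $2(A^{-2}+e^{-A})\le\eta$, and let $K_0=\max\{1/\eta,e^{16A^2}\}$.

For $K\le K_0$, take equally spaced points on a line. Then $Q$ tends to $1$ at large scales and to $1/K$ at small scales. There are finitely many such $K$, so one constant $C_\eta$ covers them all.

For $K>K_0$, put $n=\min\{d,\lfloor\log K\rfloor\}\ge d_\star/2$. Draw $x_1,\dots,x_K$ independently from $\mathcal N(0,I_n)$. The other $d-n$ coordinates are set to zero and play no role. Let $Y=\sqrt\alpha\,x_1+Z$, let $f$ be the density of $\mathcal N(0,(1+\alpha)I_n)$, and put
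$$\iota_j=\log\frac{\phi(Y-\sqrt\alpha\,x_j)}{f(Y)}.$$
Then $\gamma_1=e^{\iota_1}/\sum_je^{\iota_j}$. The variable $\iota_1$ has mean $\frac n2\log(1+\alpha)$ and variance $n\alpha/(1+\alpha)\le n$.

For $j\neq1$ we have $\mathbb E[e^{\iota_j}\mid x_1,Y]=1$, so
$$\mathbb E(1-\gamma_1)\le\mathbb P(\iota_1<\log K+A)+e^{-A}.$$
The joint law of the points and $Y$ has density $e^{\iota_1}$ with respect to the law in which $Y$ is independent of the points. Under that law, $\gamma_1$ has mean $1/K$. Hence
$$\mathbb E\gamma_1\le\mathbb P(\iota_1>\log K-A)+e^{-A}.$$

Define $\alpha_\pm$ by $\frac n2\log(1+\alpha_\pm)=\log K\pm2A\sqrt n$. Set $z_k=\sqrt{\alpha_+}\,x_k$ and $s_0=\alpha_-/\alpha_+$. Chebyshev's inequality gives $\mathbb E[1-Q(1)+Q(s_0)]\le\eta$, so some realization has the first two properties. The third holds because $\eta K>1$.

Finally, $2A\sqrt n\le\frac12\log K$ and $n\le\log K$ imply $\alpha_-\ge1$. Therefore
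$$\log\frac1{s_0}\le2\log\frac{1+\alpha_+}{1+\alpha_-}=\frac{16A}{\sqrt n}.\qquad∎$$

### B.2 Proof of Theorem 1(b)

Let $\mathrm{Reg}^*$ be the labelled minimax regret over $\mathcal P_{\rm bal}$ with training noise $\rho$. Take $z_k$ and $s_0$ from Lemma 5 with $\eta=10^{-5}$. Let $c_0\le1/10$ be a small constant.

**Step 1: Two priors.** Each prior is indexed by a vector $\omega$ of independent uniform signs.

- *Mean prior.* The weights are $1/K$ and $\theta_k=z_k+\delta\omega_k/\sqrt d$, where $\omega_k\in\{\pm1\}^d$ and $\delta^2=c_0Kd\rho^2/N$.
- *Weight prior.* The atoms are $z_k$. Components $2j-1$ and $2j$ have weights $(1\pm\delta\omega_j)/K$, where $\delta^2=c_0K/N$. If $K$ is odd, the last weight is $1/K$.

In both cases $\delta^2\le c_0$ and the mixture is balanced. The likelihood of the labelled sample $\mathcal D$ factorizes over the signs, so the signs are independent given $\mathcal D$.

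Flipping one sign changes the law of $\mathcal D$ by KL divergence at most $5c_0$, hence by total variation at most $1/2$. For a uniform sign, the mean squared posterior mean is at most the total variation between its two conditional laws. Thus each sign $\omega_i$ satisfies
$$\mathbb E\,\mathrm{Var}(\omega_i\mid\mathcal D)\ge1/2. \tag{11}$$

**Step 2: Regret as a derivative of information.** Let $\theta$ be a fresh draw from the mixing law indexed by $\omega$, and let $Y_s=\sqrt s\,\theta+Z$. Put
$$\mathcal I(s)=I(\omega;Y_s\mid\mathcal D)=I(\theta;Y_s\mid\mathcal D)-I(\theta;Y_s\mid\omega).$$
The I-MMSE formula [14] states that $\frac d{ds}I(\theta;Y_s)=\frac12\mathbb E|\theta-\mathbb E[\theta\mid Y_s]|^2$ for square-integrable $\theta$. Applying it conditionally to both terms gives
$$2s\,\mathcal I'(s)=\mathbb E\bigl|\mathbb E[\sqrt s\,\theta\mid Y_s,\omega]-\mathbb E[\sqrt s\,\theta\mid Y_s,\mathcal D]\bigr|^2.$$

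The right side is the Bayes regret for atoms $\sqrt s\,\theta_k$ and training noise $\sqrt s\,\rho$. For $s\le1$ it is at most $\mathrm{Reg}^*$, because an estimator can add noise to its training data. Integrating,
$$\mathcal I(1)-\mathcal I(s_0)\le\tfrac12\,\mathrm{Reg}^*\log(1/s_0). \tag{12}$$

**Step 3: Linearization.** Fix $s\le1$. Let $p_0$ and $\gamma_k$ refer to the uniform mixture with atoms $\sqrt s\,z_k$, and take all norms under $p_0$. Write the density of $Y_s$ given $\omega$ as $p_0(1+f_\omega)$. We claim that
$$\|f_\omega\|_4\le C\delta,\qquad\Bigl\|f_\omega-\sum_i\omega_ig_i\Bigr\|_2\le C\delta^2 \tag{13}$$
for functions $g_i$ such that $S(s)=\sum_i\|g_i\|_2^2$ satisfies
$$S(1)\ge\delta^2/2,\qquad S(s_0)\le\sqrt{6\eta}\,\delta^2. \tag{14}$$

For the mean prior, $1+f_\omega(Y)=\mathbb E[e^{\langle\xi_J,Z\rangle-|\xi_J|^2/2}\mid Y]$ with $\xi_k=\delta\sqrt{s/d}\,\omega_k$. Jensen's inequality gives (13) with
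$$g_{k,i}(y)=\delta\sqrt{s/d}\,\gamma_k(y)\,(y-\sqrt s\,z_k)_i.$$
Here $S(s)=s\delta^2\,\mathbb E[\gamma_J(Y)|Z|^2/d]$, and $\mathbb E(|Z|^2/d)^2\le3$. Cauchy–Schwarz gives $S(1)\ge\delta^2(1-\sqrt{3\eta})$ and $S(s_0)\le\delta^2\sqrt{3s_0Q(s_0)}$. Since $s_0Q(s_0)\le2\eta$, (14) follows.

For the weight prior, $f_\omega=\sum_j\omega_jg_j$ exactly, with $g_j=\delta(\gamma_{2j-1}-\gamma_{2j})$, and $|f_\omega|\le\delta$. Pointwise,
$$2\sum_k\gamma_k^2-1-\gamma_K\mathbf 1_{\{K\text{ odd}\}}\le\sum_j(\gamma_{2j-1}-\gamma_{2j})^2\le2\sum_k(\gamma_k-1/K)^2.$$
Hence $2Q(s)-4/3\le S(s)/\delta^2\le2(Q(s)-1/K)$, and (14) follows again.

**Step 4: Information at the two ends.** At $s=s_0$, compare with the fixed density $p_0$:
$$\mathcal I(s_0)\le\mathbb E\,\mathrm{KL}\bigl(p_0(1+f_\omega)\,\|\,p_0\bigr)\le\mathbb E\|f_\omega\|_2^2\le2S(s_0)+C\delta^4\le\frac{\delta^2}{64}+C\delta^4.$$

At $s=1$, put $\bar f=\mathbb E[f_\omega\mid\mathcal D]$. We use $\mathrm{KL}\ge\mathsf H^2$ and $|\sqrt{1+x}-1-x/2|\le x^2/2$ for $x\ge-1$. Together with (13), posterior independence and (11), these give
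$$\begin{aligned}\mathcal I(1)&\ge\mathbb E\bigl\|\sqrt{1+f_\omega}-\sqrt{1+\bar f}\bigr\|_2^2\\&\ge\frac18\sum_i\mathbb E\,\mathrm{Var}(\omega_i\mid\mathcal D)\,\|g_i\|_2^2-C\delta^4\ge\frac{\delta^2}{32}-C\delta^4.\end{aligned}$$

For small $c_0$, (12) now yields $\mathrm{Reg}^*\ge c\,\delta^2\sqrt{d_\star}$. Taking the larger of the two values of $\delta^2$ proves the claim. ∎

### B.3 Proof of the Lower Bound in Theorem 2

Theorem 1(b) supplies the term $Kd\rho^2\sqrt{d_\star}/N$. It remains to obtain $Kd/N$.

Give weight $1/N$ to each of the first $K-1$ components, and give the remaining mass to the last. Let $\theta_k=k\tau e_1+\omega_k$, with independent uniform $\omega_k\in\{\pm1\}^d$. The Bayes regret is
$$\mathbb E|\theta-\mathbb E[\theta\mid Y,\mathcal D]|^2-\mathbb E|\theta-\mathbb E[\theta\mid Y,\omega]|^2.$$
The second term tends to zero as $\tau\to\infty$, by (7).

Revealing the test label can only decrease the first term. With probability at least $\frac{K-1}N(1-1/N)^N\ge K/(8N)$, that label is absent from $\mathcal D$. On this event, $d$ uniform signs must each be estimated from one observation in unit Gaussian noise, which costs at least $cd$. The first term is therefore at least $cKd/N$ for every $\tau$. ∎

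## C Proof of the Blind Upper Bound

### C.1 From Information to Regret

**Lemma 6.** *Let $\mathcal F$ be a $\sigma$-field, and let $G$ and $X\in\mathbb R^d$ be random elements with finitely many values. Let $V=X+W$, where $W\sim\mathcal N(0,I_d)$ is independent of $(G,X,\mathcal F)$. Suppose that $n\ge1$ is an integer, $B>0$, $n\le B^2\le e^n$, $\epsilon\ge e^{-n}$, and*
$$I(G;V\mid\mathcal F)\le\epsilon,\qquad\mathbb E[|X|^2;|X|>B]\le\epsilon.$$
*Then*
$$\mathcal R:=\mathbb E\bigl|\mathbb E[X\mid V,G,\mathcal F]-\mathbb E[X\mid V,\mathcal F]\bigr|^2\le Cn^{3/2}B\epsilon.$$

*Proof.* Let $q_G$ be the density of $V$ given $(G,\mathcal F)$, and let $\bar q$ be its density given $\mathcal F$. Put
$$h=\log\frac{q_G}{\bar q},\qquad r_G=\frac{q_G-\bar q}{q_G+\bar q}=\tanh\frac h2,\qquad X_B=X\mathbf 1_{\{|X|\le B\}},\qquad F=\langle X_B,W\rangle.$$
Functions written without an argument are evaluated at $V$.

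**Step 1: Integration by parts.** By Tweedie's formula, $\nabla h$ is the difference of the two posterior means. Orthogonality then gives $\mathcal R=\mathbb E\langle X,\nabla h\rangle$. Splitting $X$ and integrating by parts, we get $\mathcal R\le\mathbb E[Fh]+\sqrt{\epsilon\mathcal R}$. Hence
$$\mathcal R\le2\,\mathbb E[Fh]+\epsilon. \tag{15}$$

**Step 2: Replacing $h$ by $2r_G$.** We have
$$|h-2r_G|\le\min\{|h|,h^2\}\le C(h-1+e^{-h}).$$
Since $\mathbb Ee^{-h}=1$ and $\mathbb Eh\le\epsilon$, it follows that $\mathbb E|h-2r_G|\le C\epsilon$. Next, write
$$h=\log\frac{q_G(V)}{\phi(W)}+\Bigl(\langle X,W\rangle+\frac{|X|^2}2\Bigr)+\log\frac{\phi(V)}{\bar q(V)}.$$
Both ratios have mean one, as does $e^{-h}$. Bounding the positive and negative parts of $h$ separately gives $\|h\mathbf 1_{\{|X|\le B\}}\|_2\le CB^2$.

With $u=4B\sqrt n$, Gaussian tails give $\|F\mathbf 1_{\{|F|>u\}}\|_2\le CBe^{-2n}$. Since $F=0$ when $|X|>B$,
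$$\mathbb E|F(h-2r_G)|\le Cu\epsilon+CB^3e^{-2n}\le CB\sqrt n\,\epsilon. \tag{16}$$

**Step 3: Shrinking the signal.** Define $\psi(s)=\mathbb E\,r_G(V-sX_B)$. Differentiate the Gaussian density, and use $|r_G|\le1$ and the $L^2$ norm $\sqrt{j!}$ of the $j$th Hermite polynomial. This gives
$$\psi'(0)=-\mathbb E[Fr_G],\qquad|\psi^{(j)}(s)|\le B^j\sqrt{j!}. \tag{17}$$
We claim that
$$|\psi(s)|\le C\epsilon\,e^{2sB\sqrt n}\qquad\text{for }0\le s\le\sqrt n/B. \tag{18}$$
Note that $s\le1$ in this range.

Given $\mathcal F$, let $G'$ be an independent draw from the conditional law of $G$. Put $\nu(v)=-\mathbb E[r_{G'}(v)\mid\mathcal F]$. The map $x\mapsto(x-1)/(x+1)$ is concave and $\mathbb E[q_{G'}(v)\mid\mathcal F]=\bar q(v)$, so $0\le\nu\le1$. Since $\int(q_G+\bar q)r_G=0$,
$$2\,\mathbb E\nu(V)=\mathbb Er_G^2(V)+\mathbb Er_{G'}^2(V)=\mathbb E\int\frac{(q_G-\bar q)^2}{q_G+\bar q}\le2\,\mathbb E\,\mathsf H^2(q_G,\bar q)\le2\epsilon.$$

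Let $f$ be any of $r_G^2$, $r_{G'}^2$ and $\nu$. Condition on everything except $W$. Under the shift by $-sX_B$, the log-likelihood ratio against the unshifted law is $\mathcal N(\alpha^2/2,\alpha^2)$, with $\alpha\le sB\le\sqrt n$. It exceeds $2sB\sqrt n$ with probability at most $e^{-n}$. Put $V_s=V-sX$. As $0\le f\le1$,
$$\mathbb Ef(V_s)\le e^{2sB\sqrt n}\,\mathbb Ef(V)+e^{-n}+\mathbb P(|X|>B)\le4\epsilon\,e^{2sB\sqrt n}. \tag{19}$$

Given $(G,\mathcal F)$, the vector $V_s$ has the law of $(1-s)V+\sqrt{1-(1-s)^2}\,W'$, where $W'$ is a fresh standard Gaussian vector. Data processing gives $I(G;V_s\mid\mathcal F)\le\epsilon$. This information is the KL divergence between the conditional laws of $(G,V_s)$ and $(G',V_s)$, averaged over $\mathcal F$. By (5) and (19),
$$|\mathbb Er_G(V_s)-\mathbb Er_{G'}(V_s)|\le4\epsilon\,e^{sB\sqrt n}.$$
Moreover, $\mathbb Er_{G'}(V_s)=-\mathbb E\nu(V_s)$ and $|\psi(s)-\mathbb Er_G(V_s)|\le2\epsilon$. With (19), this proves (18).

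**Step 4: Interpolation.** Put $\tau=1/(4n^{3/2}B)$. Let $P$ be the polynomial of degree at most $n$ that interpolates $\psi$ at the nodes $s_j=j^2\tau$, $0\le j\le n$. By (18), $|\psi(s_j)|\le C\epsilon\,e^{j^2/(2n)}$.

For $j\ge1$, the Lagrange basis polynomial $P_j$ satisfies
$$|P_j'(0)|=\frac2{j^2\tau}\,\frac{(n!)^2}{(n-j)!\,(n+j)!}=\frac2{j^2\tau}\prod_{i=1}^j\Bigl(1-\frac j{n+i}\Bigr)\le\frac2{j^2\tau}\,e^{-j^2/(2n)}.$$
Hence
$$|P'(0)|=\Bigl|\sum_{j\ge1}P_j'(0)\bigl(\psi(s_j)-\psi(0)\bigr)\Bigr|\le C\epsilon/\tau.$$
The interpolation remainder formula and (17) give
$$|\psi'(0)-P'(0)|\le\frac{B^{n+1}}{\sqrt{(n+1)!}}\,(n!)^2\tau^n\le B4^{-n}\le B\epsilon.$$
Thus $|\mathbb E[Fr_G]|\le Cn^{3/2}B\epsilon$. Together with (15) and (16), this proves the lemma. ∎

### C.2 Denoising a Finite Population

Consider an array of $2M-1$ points of $\mathbb R^d$ with at most $K$ distinct values. Put it in uniformly random order, and call the entries $\vartheta_i$, $|i|<M$. We observe $Y_i=\vartheta_i+Z_i$ for $0\le i<M$, with independent standard Gaussian noise. Define
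$$G^-=\frac1M\sum_{i\le0}\delta_{\vartheta_i},\qquad G^+=\frac1M\sum_{i\ge0}\delta_{\vartheta_i}.$$

**Proposition 7.** *Let $M\ge Kd$ and $\ell=\log(4d_\star M/Kd)$. There is an estimator $\hat m$, built from $Y_1,\dots,Y_{M-1}$, such that for every such array*
$$\mathbb E\,\mathrm{Reg}(\hat m,G^-)\le C\,\frac{Kd}M\,\ell^{5/2}\sqrt{d_\star+\ell}.$$

*Proof.* Note that $\ell\ge1$, $e^{-\ell}\le Kd/M$ and $d_\star\le e^\ell$. Given $(G^-,\vartheta_1,\dots,\vartheta_{M-1})$, the entry $\vartheta_0$ has law $G^-$. The risk therefore equals $\mathbb E|\hat m(Y_0)-m_{G^-}(Y_0)|^2$.

**Step 1: Reduction to a prior.** It suffices to prove a common bound $\mathsf r$ on the Bayes risk under all finitely supported priors on arrays. Indeed, the risks are convex in $\hat m$. For any finite set of arrays, the separating hyperplane theorem then gives one estimator whose risks are all at most $2\mathsf r$.

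To pass to all arrays, regard estimators as functions of $(Y_0,\dots,Y_{M-1})$ in the $L^2$ space of the zero array. The laws of the observations under different arrays are mutually absolutely continuous. For each array, the estimators with risk at most $2\mathsf r$ thus form a convex set that is closed by Fatou's lemma, and hence weakly closed. For the zero array this set is a ball, which is weakly compact. The finite intersection property gives an estimator in all of the sets.

Now fix a finitely supported prior. With fresh standard Gaussian vectors $Z_i'$, put $U_i=Y_i+Z_i'$ and $V_i=Y_i-Z_i'$. Given $\Theta=(\vartheta_0,\dots,\vartheta_{M-1})$, the arrays $U$ and $V$ are independent observations of $\Theta$ with noise variance $2$.

Using fresh randomness, draw $\Theta'=(\vartheta'_0,\dots,\vartheta'_{M-1})$ from the conditional law of $\Theta$ given $U$. Let
$$\mathcal F=\sigma(U,V_1,\dots,V_{M-1},\Theta').$$
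Given $U$, the draw $\Theta'$ is independent of the other variables. The Bayes risk is therefore
$$\mathbb E\bigl|\mathbb E[\vartheta_0\mid V_0,G^-,\mathcal F]-\mathbb E[\vartheta_0\mid V_0,\mathcal F]\bigr|^2. \tag{20}$$

**Step 2: Localization.** Put $B_0^2=128(d_\star+\ell)$. We claim that
$$\mathbb E\bigl[|\vartheta_0-\vartheta_0'|^2;\ |\vartheta_0-\vartheta_0'|>B_0\bigr]\le128\,Kd/M. \tag{21}$$
Each of $\Xi=U-\Theta$ and $\Xi'=U-\Theta'$ has independent $\mathcal N(0,2)$ entries, because $(\Theta',U)$ has the law of $(\Theta,U)$.

Suppose first that $d_\star=d$. Cauchy–Schwarz gives $\mathbb Ee^{|\vartheta_0-\vartheta_0'|^2/32}\le2^{d/2}$. Then (21) follows from $x\mathbf 1_{\{x>B_0^2\}}\le64e^{x/32-B_0^2/64}$.

Suppose next that $d_\star=\log K$. Take a set $A$ of row indices and two maps $\alpha,\alpha':A\to\{1,\dots,K\}$. Consider the arrays that vanish off $A$ and have rows $x_{\alpha(i)}-x'_{\alpha'(i)}$ on $A$, with arbitrary $x_k,x'_k\in\mathbb R^d$. They form a subspace of dimension at most $2Kd$. Let $P_{A,\alpha,\alpha'}$ be the orthogonal projection onto it. With $\lambda=2\log K+\ell$, put
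$$S(\Xi)=\max_{A,\alpha,\alpha'}\Bigl\{\tfrac18\|P_{A,\alpha,\alpha'}\Xi\|_F^2-\lambda|A|\Bigr\}.$$
Bounding the exponential of the maximum by a sum gives
$$\mathbb ES(\Xi)\le\log\bigl(2^{Kd}(1+K^2e^{-\lambda})^M\bigr)\le2Kd.$$

Now take $A=\{i:|\vartheta_i-\vartheta_i'|>B_0\}$, and let $\alpha$ and $\alpha'$ record which values $\vartheta_i'$ and $\vartheta_i$ take. The array $D=P_{A,\alpha,\alpha'}(\Xi-\Xi')$ is then $\Theta'-\Theta$ with the rows off $A$ set to zero. Since $\|D\|_F^2\ge B_0^2|A|\ge64\lambda|A|$,
$$\|D\|_F^2\le16\bigl(S(\Xi)+S(\Xi')\bigr)+32\lambda|A|\le16\bigl(S(\Xi)+S(\Xi')\bigr)+\tfrac12\|D\|_F^2.$$
Thus $\mathbb E\|D\|_F^2\le128Kd$. The pairs $(\vartheta_i,\vartheta_i')$ are exchangeable, so (21) follows.

**Step 3: A short description of $G^+$.** Write $G^+=\sum_k(n_k/M)\delta_{x_k}$ with distinct $x_k$ and $n_k\ge1$. Let $[\,\cdot\,]$ denote coordinatewise rounding to the nearest integer. Define $\tilde G$ by moving each $x_k$ to $[\sqrt{n_k}\,x_k]/\sqrt{n_k}$. We claim that the conditional Shannon entropy satisfies
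$$H(\tilde G\mid U)=H(\tilde G\mid U,\Theta')\le CKd\ell. \tag{22}$$

List the distinct rows of $\Theta'$ in lexicographic order as $y_1,y_2,\dots$, and let $y_{j_k}$ be a row nearest to $x_k$. Number the atoms so that $j_k$ is nondecreasing. Put
$$z_k=[\sqrt{n_k}\,x_k]-[\sqrt{n_k}\,y_{j_k}]\in\mathbb Z^d.$$
If there are fewer than $K$ atoms, pad with $(j_k,n_k,z_k)=(K,0,0)$. Given $\Theta'$, these $K$ triples determine $\tilde G$.

The sequence $(j_k)$ takes at most $4^K$ values, and $(n_k)$ takes at most $(2eM/K)^K$ values. Both logarithms are at most $CKd\ell$. By (21),
$$\mathbb E\sum_k|z_k|^2\le2\,\mathbb E\|\Theta-\Theta'\|_F^2+2Kd\le2MB_0^2+258Kd\le CKd\,e^{2\ell}.$$
A random vector in $\mathbb Z^p$ with mean squared norm at most $pv$ has entropy at most $\frac p2\log(2\pi e(v+\frac1{12}))$. This follows by adding uniform noise on the unit cube and using the Gaussian maximum-entropy bound. Taking $p=Kd$ proves (22).

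**Step 4: The information bound.** Let $\mathsf h$ denote differential entropy. The chain rule, exchangeability, and the fact that conditioning reduces entropy give
$$M\,\mathsf h(V_0\mid\mathcal F)\le\mathsf h(V\mid U)\le H(\tilde G\mid U)+M\,\mathsf h(V_0\mid U_0,\tilde G).$$
The triples $(G^-,U_0,V_0)$ and $(G^+,U_0,V_0)$ have the same law, by the reflection $i\mapsto-i$. Hence
$$\mathsf h(V_0\mid G^-,\mathcal F)=\mathsf h(V_0\mid U_0,G^-)=\mathsf h(V_0\mid U_0,G^+).$$

For a mixing law $G$, let $\mathsf P_G$ be the law of two conditionally independent $\mathcal N(\theta,2I_d)$ observations of one $\theta\sim G$. Given $G^+$, the pair $(U_0,V_0)$ has law $\mathsf P_{G^+}$. Bound $\mathsf h(V_0\mid U_0,\tilde G)$ by the cross-entropy against the conditional density of $\mathsf P_{\tilde G}$. The chain rule and convexity of KL then give
$$\mathsf h(V_0\mid U_0,\tilde G)-\mathsf h(V_0\mid U_0,G^+)\le\mathbb E\,\mathrm{KL}(\mathsf P_{G^+}\|\mathsf P_{\tilde G})\le\mathbb E\sum_k\frac{n_k}M\cdot\frac d{8n_k}\le\frac{Kd}{8M}.$$
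Combining the last three displays with (22),
$$I(G^-;V_0\mid\mathcal F)\le CKd\ell/M. \tag{23}$$

**Step 5: Conclusion.** Apply Lemma 6 with
$$G=G^-,\qquad X=\frac{\vartheta_0-\vartheta_0'}{\sqrt2},\qquad W=\frac{Z_0-Z_0'}{\sqrt2}.$$
The vector $W$ is independent of $(G^-,X,\mathcal F)$, and $\vartheta_0'$ is $\mathcal F$-measurable. Thus (20) equals $2\mathcal R$.

Take $n=\lceil C_1\ell\rceil$, $B^2=128(d_\star+n)$ and $\epsilon=C_1Kd\ell/M$. For a large universal $C_1$, we have $n\le B^2\le e^n$ and $\epsilon\ge e^{-n}$. The remaining hypotheses are (21) and (23). The bound $Cn^{3/2}B\epsilon$ is the one claimed. ∎

### C.3 Proof of the Upper Bound in Theorem 2

Write $\ell=\ell_N$.

**Step 1: Splitting each observation.** Let $q=\lfloor\min\{\rho^{-2},1+\sqrt{d_\star}\}\rfloor\ge1$. Add Gaussian noise to each normalized training point so that its noise variance becomes $1/q$, and call the result $A_i$.

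Draw independent standard Gaussian vectors $W_{i1},\dots,W_{iq}$, with average $\bar W_i$. Given the labels, the $qN$ points $A_i+W_{ij}-\bar W_i$ are independent, with laws $\mathcal N(\theta_{J_i},I_d)$.

Put $M=\lceil qN/2\rceil\ge Kd$. Select $2M-1$ of these points in uniformly random order, and apply Proposition 7. Since $1/q\le2(\rho^2+d_\star^{-1/2})$ and $\ell_M\le2\ell$, the resulting blind estimator $\hat m$ satisfies
$$\mathbb E\,\mathrm{Reg}(\hat m,G^-)\le C\ell^3\,\frac{Kd}N\bigl(1+\rho^2\sqrt{d_\star}\bigr). \tag{24}$$

Here $G^-=\sum_k\pi_k(1+\eta_k)\delta_{\theta_k}$ records the label frequencies in a uniformly random set of $M$ of the $qN$ points. The $k$th frequency has mean $\pi_k$ and variance at most $\pi_k/N+\pi_k/M$. Hence $\mathsf X=\sum_k\pi_k\eta_k^2$ satisfies $\mathbb E\mathsf X\le3K/N$.

**Step 2: Passing from $G^-$ to $G$.** Put $T^2=8(d+\ell)$. The final estimator $\tilde m(y)$ is the projection of $\hat m(y)$ onto the ball of radius $T$ around $y$. Define
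$$\zeta(y)=\sum_k\gamma_k(y)|y-\theta_k|^2,\qquad\mathcal B=\{y:p_G(y)\le2p_{G^-}(y),\ \zeta(y)\le T^2\}.$$

We have $|m_G(y)-y|^2\le\zeta(y)$. On $\mathcal B$, the projection therefore does not increase the distance to $m_G$. Also on $\mathcal B$, (6) and Cauchy–Schwarz give $|m_{G^-}-m_G|^2\le4T^2\sum_k\gamma_k\eta_k^2$. Consequently,
$$\int_{\mathcal B}|\tilde m-m_G|^2p_G\le4\,\mathrm{Reg}(\hat m,G^-)+8T^2\mathsf X.$$

Off $\mathcal B$, we use $|\tilde m-m_G|^2\le2T^2+2\zeta$. Since $p_{G^-}/p_G-1=\sum_k\gamma_k\eta_k$, Chebyshev's inequality shows that $\{p_G>2p_{G^-}\}$ has $p_G$-mass at most $4\mathsf X$. Hence
$$\int_{\mathcal B^c}|\tilde m-m_G|^2p_G\le16T^2\mathsf X+4\,\mathbb E[\zeta(Y);\zeta(Y)>T^2].$$
Finally, $\zeta(Y)=\mathbb E[|Z|^2\mid Y]$, so $\mathbb Ee^{\zeta(Y)/4}\le2^{d/2}$. The last expectation is thus at most $8\cdot2^{d/2}e^{-T^2/8}\le8Kd/N$.

Taking expectations over the training sample and using (24),
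$$\mathbb E\,\mathrm{Reg}(\tilde m,G)\le C\ell^3\,\frac{Kd}N\bigl(1+\rho^2\sqrt{d_\star}\bigr)+C\,\frac{K(d+\ell)}N.$$
The first term absorbs the second. Multiplying by $\kappa_t$ completes the proof. ∎
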